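\documentclass[runningheads]{llncs}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\newcommand{\NSW}{\operatorname{NSW}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{EF1 and Nash Social Welfare with Small Items beyond Identical Valuations:
Exact Guarantees and Quadratic Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{EF1 and Nash Social Welfare with Small Items}
\institute{}
\maketitle

\begin{abstract}
We consider the Nash social welfare (NSW) of allocations of indivisible goods when
no agent values a single good at more than $\eps$ times her proportional share. For
identical additive valuations and $\eps\le1$, Yang et al.\ (2026) proved that
envy-freeness up to one good (EF1) secures a fraction $\rho_n(\eps)=1-O(\eps^2)$ of
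the optimal NSW. We remove both restrictions. For arbitrary additive valuations and
every $\eps>0$, each price-EF1 allocation secures an explicit fraction $R_n(\eps)$.
Such allocations always exist, and under identical valuations they include all EF1
allocations. The ratio $R_n(\eps)$ is exact for every $n$ and $\eps$, and it stays
bounded away from the classical $e^{-1/e}$ precisely when $\eps<e/(e-1)$. It yields
a polynomial-time ratio of $1-\eps^2/8-O(\eps^3)$ for general additive valuations,
where the earlier bound was $1-\eps$.

We also prove that a quadratic loss is unavoidable. It is \textsf{NP}-hard to
achieve the ratio $1-(1/24-o(1))\eps^2$, even without a fairness constraint and
even when all values are nearly equal. The best loss achievable in polynomial time
is thus determined within a factor $3+o(1)$ as $\eps\to0$. Finally, under identical
valuations, $R_n(\eps)$ is the optimal competitive ratio of online algorithms that
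keep the allocation EF1 after every arrival.
\keywords{EF1 \and Nash social welfare \and Large markets \and Hardness of approximation}
\end{abstract}

\section{Introduction}

When indivisible goods are shared among $n$ agents, a common measure of the quality
of the outcome is the \emph{Nash social welfare} (NSW), the geometric mean of the
agents' utilities. A common fairness requirement is \emph{envy-freeness up to one
good} (EF1). Under additive valuations the two are compatible, since an
NSW-maximizing allocation is EF1~\cite{CKMPSW}. However, maximizing NSW is
\textsf{APX}-hard~\cite{Lee}, so one asks how much welfare is guaranteed by fair
allocations that are easier to find.

For identical additive valuations, Barman, Krishnamurthy, and Vaish~\cite{BKV}
showed that EF1 implies an $e^{-1/e}\approx0.692$ fraction of the optimum. Yang,
Chen, Kuan, Wu, Lin, and Chen~\cite{Yang} sharpened this for small goods. If every
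good is worth at most $\eps\le1$ times the average share, the fraction rises to an
explicit $\rho_n(\eps)\ge1-\eps^2/8-O(\eps^3)$. For agents with different
valuations, the best bound we know of under the corresponding condition loses a
term linear in $\eps$. It is due to Chaudhury et al.~\cite[Theorem~6.1]{CCGGHM},
who obtain a ratio arbitrarily close to $1-\eps$ in polynomial time.

This leaves three questions. What is the exact guarantee as a function of $n$ and
$\eps$, including $\eps>1$? Does it survive when valuations differ? Can an
efficient algorithm lose less than order $\eps^2$? We answer all three.

\subsection{Our Contributions}

\paragraph{Offline Setting.}
First, we extend the theorem of~\cite{Yang} to arbitrary additive valuations and
all $\eps>0$ (Theorem~\ref{thm:main}). The guarantee $R_n(\eps)$ holds for every
\emph{price-EF1} allocation, that is, every integral market equilibrium in which
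spending is balanced up to one good. It equals $\rho_n(\eps)$ for $\eps\le1$ and
has a different form for $\eps>1$. Known market algorithms therefore lose only
$\eps^2/8+O(\eps^3)$ (Corollary~\ref{cor:alg}).

Second, we show that $R_n(\eps)$ cannot be increased for any $n$ or $\eps$, already
under identical valuations (Theorem~\ref{thm:tight}). A bound on item sizes improves
on $e^{-1/e}$ uniformly in $n$ if and only if $\eps<e/(e-1)\approx1.582$.

Third, we prove that a loss of $(1/24-o(1))\eps^2$ is \textsf{NP}-hard to avoid
(Theorem~\ref{thm:hard}). This is the main technical part of the paper. It
separates general from identical valuations, which admit a
\textsf{PTAS}~\cite{NR}. Table~\ref{tab:results} compares these results with
earlier ones.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{p{0.36\linewidth}p{0.27\linewidth}p{0.30\linewidth}}
\toprule
Setting or problem & Earlier result & This work\\
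\midrule
Identical, every EF1 allocation, $\eps\le1$ & $\rho_n(\eps)$ \cite{Yang}
 & $\rho_n(\eps)=R_n(\eps)$ is exact\\
Identical, every EF1 allocation, $\eps>1$ & $e^{-1/e}$ \cite{BKV}
 & $R_n(\eps)$, exact\\
Additive, every price-EF1 allocation & $\max\{e^{-1/e},1-\eps\}$ \cite{BKV,CCGGHM}
 & $R_n(\eps)$, exact\\
Additive, polynomial time, $\eps\to0$ & $1-\eps$ \cite{CCGGHM}
 & $1-\eps^2/8-O(\eps^3)$\\
Additive, \textsf{NP}-hardness, $\eps\to0$ & none known to us
 & $1-(1/24-o(1))\eps^2$\\
\bottomrule
\end{tabular}
\vspace{6pt}
\caption{NSW approximation ratios under the $\eps$-small-item condition.}
\label{tab:results}
\end{table}

\paragraph{Online Setting.}
Suppose that valuations are identical, goods arrive in an adversarial order, and
EF1 must hold after each arrival. We show that the best possible ratio is exactly
$R_n(\eps)$. It is attained by giving each good to a currently poorest agent.
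Randomization and knowledge of future goods do not help
(Theorem~\ref{thm:online}).

\subsection{Related Work}

\paragraph{Nash social welfare and indivisible goods.}
Price-EF1 was introduced in~\cite{BKV}, where it leads to a polynomial-time ratio
arbitrarily close to $e^{-1/e}$. Garg and Murhekar~\cite{GM} compute exact
price-EF1 allocations in pseudo-polynomial time. Feng, Hu, and Li~\cite{FHL} give a
short proof of the $e^{-1/e}$ bound for EF1 allocations, and
Viswanathan~\cite{Vis1} improves the polynomial-time ratio by a positive constant.
Approximation within a factor below $\sqrt{8/7}$ is \textsf{NP}-hard~\cite{GHM}.
Under the Unique Games Conjecture the same holds for factors below
$(81/65)^{1/3}$~\cite{Vis2}. These hardness results put no bound on item sizes.

\paragraph{Small items.}
Our condition is the large-market condition of~\cite{CCGGHM}. For identical
valuations it is the condition of~\cite{Yang}. Caragiannis, Gravin, and
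Huang~\cite{CGH} use a related assumption to obtain partial EFX allocations within
a factor $1+8\sqrt\eps$ of the optimum, starting from an optimal allocation.

\paragraph{Covering and load balancing.}
Near a balanced allocation, the logarithm of NSW is governed by a sum of squared
deviations. Our problem therefore resembles restricted assignment in the $\ell_2$
norm, which has no \textsf{PTAS} unless $\mathsf P=\mathsf{NP}$~\cite{AERW}. We
reduce from hypergraph vertex cover, with a gap of the kind proved by Dinur,
Guruswami, Khot, and Regev~\cite{DGKR}. Since we need an unweighted bounded-degree
version, we derive one from Label Cover using biased long codes, in the manner
of~\cite{DS,DGKR}.

\paragraph{Positioning of this paper.}
The passage from valuations to prices and the water-filling bound on the optimum
are ideas of~\cite{BKV}. Prices were applied to large markets in~\cite{CCGGHM}.
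For $\eps\le1$, our guarantee comes from combining prices with the product estimate
of~\cite{Yang}. The new ingredients are the exact estimate for $\eps>1$, the
matching instances, and the chain construction behind the hardness theorem.

\section{Preliminaries and Problem Specification}

There are $n\ge2$ agents $N=\{1,\dots,n\}$ and a finite set $M$ of goods. Agent $i$
has a nonnegative additive valuation $v_i$. An allocation $A=(A_1,\dots,A_n)$
partitions $M$, and $\NSW(A)=(\prod_i v_i(A_i))^{1/n}$. We write $\OPT$ for the
largest NSW of an allocation and assume throughout that $\OPT>0$.

\begin{definition}[EF1]
An allocation $A$ is EF1 if, for all $i,j\in N$ with $A_j\neq\emptyset$, some
$g\in A_j$ satisfies $v_i(A_j\setminus\{g\})\le v_i(A_i)$.
\end{definition}

\begin{definition}[Small-item condition]
For $\eps>0$, an instance is $\eps$-small if $v_i(g)\le\eps\,v_i(M)/n$ for all
$i\in N$ and $g\in M$.
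\end{definition}
Every instance is $n$-small, so the unrestricted problem is included.

\begin{definition}[Price-EF1~\cite{BKV}]
Let $\gamma\ge0$. An allocation $A$ is $\gamma$-price-EF1 if there are additive
prices $p\ge0$ and numbers $\alpha_i>0$ such that
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $v_i(g)\le\alpha_i\,p(g)$ for all $i$ and $g$, with equality when $g\in A_i$;
\item for all $i,j$ with $A_j\ne\emptyset$, some $g\in A_j$ satisfies
$p(A_j\setminus\{g\})\le(1+\gamma)\,p(A_i)$.
\end{enumerate}
For $\gamma=0$ we say price-EF1.
\end{definition}
A price-EF1 allocation is EF1. It is also fractionally Pareto optimal (fPO),
because it maximizes $\sum_i v_i(A_i)/\alpha_i$ even among fractional allocations.
If all agents have the same valuation $v$, then every EF1 allocation is price-EF1,
with $p=v$ and $\alpha_i=1$.

\medskip\noindent\textbf{Approximation question.}
\emph{On $\eps$-small instances, what fraction of $\OPT$ does every price-EF1
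allocation achieve, and what fraction can be achieved in polynomial time?}

\paragraph{Remark.}
When valuations differ, EF1 alone does not give a ratio tending to $1$. Let each
agent value only her own pile of $n\nu$ unit goods. The instance is
$(1/\nu)$-small. Splitting every pile evenly is envy-free but has NSW $\OPT/n$.

\subsection{Known Baseline Guarantees}

For $0<q<1$ and $\eps\ge0$, define
\begin{equation}\label{eq:phi}
\varphi(q,\eps)=
\begin{cases}
(1-q\eps)^{1-q}\,\bigl(1+(1-q)\eps\bigr)^{q}, & \eps\le1,\\[2pt]
(1-q)^{1-q}\,\max\{1,\;1-q+1/\eps\}^{q}, & \eps\ge1,
\end{cases}
\qquad
R_n(\eps)=\min_{1\le k\le n-1}\varphi(k/n,\eps).
\end{equation}
The two formulas agree at $\eps=1$. For $\eps\le1$, $R_n(\eps)$ is the quantity
$\rho_n(\eps)$ of~\cite{Yang}.

\begin{theorem}[{Yang et al.~\cite[Theorem~4]{Yang}}]\label{thm:yang}
For identical additive valuations and $\eps\le1$, every EF1 allocation $A$ of an
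$\eps$-small instance has $\NSW(A)\ge\max\{e^{-1/e},\rho_n(\eps)\}\OPT$.
\end{theorem}

We use the following algorithms as black boxes.

\begin{theorem}[\cite{GM,BKV}]\label{thm:markets}
Consider additive valuations with integer values at most $v_{\max}$ and $\OPT>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A price-EF1 allocation exists and can be computed in time polynomial in $n$,
$|M|$ and $v_{\max}$ \textup{\cite[Algorithm~1 and Theorem~4]{GM}}.
\item For $0<\gamma\le1$, one can compute additive valuations $v'$ with
$v_i(g)\le v_i'(g)\le(1+\gamma)v_i(g)$, together with an allocation that is
$\gamma$-price-EF1 for $v'$, in time polynomial in $n$, $|M|$, $\log v_{\max}$ and
$1/\gamma$ \textup{\cite[Sections~4--5]{BKV}}; see also
\textup{\cite[Section~2]{CCGGHM}}.
\end{enumerate}
\end{theorem}

\section{Theoretical Results: Hardness and Optimization}

\subsection{Computational Hardness under Small Items}

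We begin with the limit on efficient algorithms. It applies whether or not the
output is required to be fair.

\begin{theorem}[Quadratic hardness]\label{thm:hard}
For every $\eta\in(0,1/24)$ there is $\eps_0>0$ with the following property. For
each fixed $\eps\in(0,\eps_0]$, it is \textsf{NP}-hard, given an $\eps$-small
additive instance, to find an allocation $A$ with
\[
\NSW(A)\ \ge\ \Bigl(1-\bigl(\tfrac1{24}-\eta\bigr)\eps^2\Bigr)\OPT .
\]
This holds even if all values $v_i(g)$ lie in $[1-\eta,1]$ and have a polynomially
bounded common denominator.
\end{theorem}

\begin{proof}[Sketch]
Each vertex of a hypergraph becomes a chain of agents. Each hyperedge supplies goods
that must enter the chains of its vertices. Goods are worth about $1$, and each
agent's ideal utility is $K\approx1/\eps$. A chain that receives nothing can be
perfectly balanced. A chain that receives a large value $f$ has to pass it along in
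whole goods, whose size changes slightly from one link to the next. We choose these
sizes so that, for every relevant $f$, the forced rounding errors are nearly
uniform on $[-\frac12,\frac12]$. Their mean square is about $1/12$, which costs
about $1/(24K^2)$ per agent in log-utility. It is \textsf{NP}-hard to tell whether
almost none or almost all of the chains must pay this cost.
\qed
\end{proof}
The complete proof is in Appendix~\ref{app:hard}.

\subsection{General Case: Additive Valuations and Arbitrary Item Sizes}

\begin{theorem}[NSW guarantee for price-EF1 allocations]\label{thm:main}
Let $\eps>0$ and $\gamma\ge0$. In an $\eps$-small instance with arbitrary additive
valuations, every $\gamma$-price-EF1 allocation $A$ satisfies
\[
\NSW(A)\ \ge\ \frac{R_n(\eps)}{1+\gamma}\,\OPT .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}. \qed
\end{proof}

We always have $R_n(\eps)\ge e^{-1/e}$ (Corollary~\ref{cor:threshold}).
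Theorem~\ref{thm:yang} is therefore the case of identical valuations, $\gamma=0$
and $\eps\le1$.

\begin{corollary}[Algorithms]\label{cor:alg}
Consider $\eps$-small additive instances with integer values.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item An EF1 and fPO allocation with NSW at least $R_n(\eps)\OPT$ can be computed
in pseudo-polynomial time.
\item For $0<\gamma\le1$, an allocation with NSW at least
$(1+\gamma)^{-3}R_n(\eps)\OPT$ can be computed in time polynomial in the input
length and $1/\gamma$. It satisfies the EF1 inequalities up to a factor
$(1+\gamma)^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:markets}(a) and~\ref{thm:main}. For (b),
take $v'$ and $A$ from Theorem~\ref{thm:markets}(b). The instance $v'$ is
$(1+\gamma)\eps$-small and has optimum at least $\OPT$. By
Theorem~\ref{thm:main}, the NSW of $A$ under $v'$ is at least
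$R_n((1+\gamma)\eps)\OPT/(1+\gamma)$. Lemma~\ref{lem:mono} gives
$R_n((1+\gamma)\eps)\ge R_n(\eps)/(1+\gamma)$, and returning to $v$ costs one more
factor $1+\gamma$. Finally, the good $g$ in (P2) satisfies
\[
v_i(A_j\setminus\{g\})\le v'_i(A_j\setminus\{g\})\le(1+\gamma)v_i'(A_i)
\le(1+\gamma)^2v_i(A_i).
\]
\qed
\end{proof}

\begin{remark}[Asymptotics]
As $\eps\to0$, we have $\ln\varphi(q,\eps)=-q(1-q)\eps^2/2+O(\eps^3)$ uniformly in
$q$. Hence $R_n(\eps)\ge1-\eps^2/8-O(\eps^3)$ uniformly in $n$. Let $\beta(\eps)$
be the supremum of the ratios achievable in polynomial time on $\eps$-small additive
instances. If $\mathsf P\ne\mathsf{NP}$, then Theorem~\ref{thm:hard} and
Corollary~\ref{cor:alg} give
\[
\bigl(\tfrac1{24}-o(1)\bigr)\eps^2\ \le\ 1-\beta(\eps)\ \le\
\bigl(\tfrac18+o(1)\bigr)\eps^2 .
\]
\end{remark}

\subsection{Special Case: Identical Valuations}

\begin{theorem}[Exact ratio of EF1]\label{thm:tight}
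For all $n\ge2$ and $\eps>0$, the infimum of $\NSW(A)/\OPT$ over all EF1
allocations $A$ of $\eps$-small instances with $n$ identical additive valuations
equals $R_n(\eps)$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:main}. For the upper bound, let $k$ attain the
minimum in~\eqref{eq:phi}, put $q=k/n$, and fix $0<t<\min\{\eps,1/q\}$. Take $k$
\emph{large} goods of value $t$ and $n\nu$ \emph{tiny} goods of value
$(1-qt)/\nu$, where the integer $\nu$ is so large that $(1-qt)/\nu<t$. The total
value is $n$, so the instance is $\eps$-small. Give every agent $\nu$ tiny goods,
and give the large goods to distinct agents. This allocation $A$ is EF1, and
\[
\NSW(A)=(1-qt)^{1-q}\bigl(1+(1-q)t\bigr)^q .
\]

Now let $\nu\to\infty$. If $t\le1$, we can give the large goods to distinct agents
and use the tiny goods to bring every bundle to $1-o(1)$. Thus $\OPT\ge1-o(1)$. If
$t>1$, we can give $k$ agents one large good each and split the tiny goods as evenly
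as possible among the others. Thus
\[
\OPT\ge t^q\Bigl(\frac{1-qt}{1-q}\Bigr)^{1-q}-o(1).
\]
In both cases $\NSW(A)/\OPT\le\varphi(q,t)+o(1)$. Finally, let $t$ increase to
$\min\{\eps,1/q\}$. The function $\varphi(q,\cdot)$ is continuous, and constant on
$[1/q,\infty)$, so $\varphi(q,t)\to\varphi(q,\eps)=R_n(\eps)$.
\qed
\end{proof}

\begin{corollary}[Threshold]\label{cor:threshold}
Let $R(\eps)=\inf_nR_n(\eps)$. Then $R(\eps)>e^{-1/e}$ for $\eps<e/(e-1)$, and
$R(\eps)=e^{-1/e}$ for $\eps\ge e/(e-1)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:mono}, $R$ is nonincreasing, so we may assume $\eps\ge1$. Then
$\varphi(\cdot,\eps)$ extends continuously to $[0,1]$, and $R(\eps)$ is its minimum
there. The factor $(1-q)^{1-q}$ is at least $e^{-1/e}$, with equality only at
$q=1-1/e$. The other factor is at least $1$. At $q=1-1/e$ it equals $1$ exactly
when $1/\eps\le1-1/e$.
\qed
\end{proof}

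\subsection{Positive and Negative Results on Online EF1 Allocation}

Now the goods arrive one at a time, in an order chosen by an adversary, and each is
assigned irrevocably. An algorithm is \emph{prefix-wise EF1} if its allocation is
EF1 after every assignment. The small-item condition and $\OPT$ refer to the full
set of goods. The \emph{least-valued-bundle rule} assigns each good to an agent
whose current bundle has minimum value.

\begin{theorem}[Optimal ratio under prefix-wise EF1]\label{thm:online}
On $\eps$-small instances with $n$ identical additive valuations, the
least-valued-bundle rule is prefix-wise EF1 and achieves NSW at least
$R_n(\eps)\OPT$. No prefix-wise EF1 algorithm guarantees a larger fraction, even if
it is randomized and knows the whole sequence in advance.
\end{theorem}

\begin{proof}
The rule is known to be prefix-wise EF1~\cite{Elkind,Yang}: a bundle without its
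latest good was a least-valued bundle, and bundle values never decrease.
Theorem~\ref{thm:main} gives the ratio.

For the converse, use the instance in the proof of Theorem~\ref{thm:tight}, with
the tiny goods arriving first. Once they are assigned, EF1 forces every agent to
hold exactly $\nu$ of them. Since $k<n$, some agent receives no large good. No
agent can then receive two large goods without violating EF1. Up to renaming, the
final allocation is the allocation $A$ of that proof.
\qed
\end{proof}

\section{Conclusion}

The small-item guarantee for EF1 has an exact form $R_n(\eps)$ for all $n$ and
$\eps$, and through prices it holds for arbitrary additive valuations. Its
quadratic dependence on $\eps$ cannot be improved by any polynomial-time algorithm
unless $\mathsf P=\mathsf{NP}$.

We have not determined the best coefficient of $\eps^2$ for polynomial-time
algorithms, which lies between $1/24$ and $1/8$. By Theorem~\ref{thm:tight}, going
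below $1/8$ requires more than the price-EF1 property.

\section*{Appendix}
\appendix

\section{Lemmas and Their Proofs}

Lemmas~\ref{lem:mono}--\ref{lem:product} are used for the welfare guarantee.
Lemmas~\ref{lem:cover} and~\ref{lem:chain} are used for the hardness theorem.

\begin{lemma}[Monotonicity]\label{lem:mono}
For fixed $q$, the function $\varphi(q,\eps)$ is nonincreasing in $\eps$ and at
most $1$, while $\eps\,\varphi(q,\eps)$ is nondecreasing.
\end{lemma}

\begin{proof}
The function is continuous, and $\varphi(q,0)=1$. On $(0,1)$, $(1,1/q)$ and
$(1/q,\infty)$, the derivative of $\ln\varphi(q,\eps)$ is, respectively,
\[
-q(1-q)\Bigl(\frac1{1-q\eps}-\frac1{1+(1-q)\eps}\Bigr),\qquad
-\frac{q}{\eps\,(1+(1-q)\eps)},\qquad 0 .
\]
Each of these lies in $[-1/\eps,0]$. For the first, use $1-q\eps\ge1-q$.
\qed
\end{proof}

For the next two lemmas, fix numbers $\xi_1\ge\dots\ge\xi_n=0$ with
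$\sum_i\xi_i<n$. Define $a>0$ and $L\in(0,1]$ by
\begin{equation}\label{eq:level}
a=1-\frac1n\sum_i\xi_i,\qquad \sum_i\max\{\xi_i,L\}=n .
\end{equation}
The level $L$ exists and is unique. Indeed, the last sum is continuous and strictly
increasing in $L\ge0$, is less than $n$ at $L=0$, and is at least $n$ at $L=1$.

\begin{lemma}[Water-filling bound; cf.~\cite{BKV}]\label{lem:water}
Let $z_1\ge\dots\ge z_n>0$ have sum $n$, and suppose that
$\sum_{i\le j}z_i\ge\sum_{i\le j}\xi_i$ for every $j$. Then
$\prod_iz_i\le\prod_i\max\{\xi_i,L\}$.
\end{lemma}

\begin{proof}
Put $w_i=\max\{\xi_i,L\}$, and let $k<n$ be the number of indices with $\xi_i>L$.
For $j\le k$, the hypothesis gives $\sum_{i\le j}z_i\ge\sum_{i\le j}w_i$. In
particular, $z_{k+1},\dots,z_n$ have average at most $L$. Since they are sorted,
$\sum_{i>j}z_i\le(n-j)L=\sum_{i>j}w_i$ for every $j>k$. Thus $z$ majorizes $w$, and
the claim follows from Karamata's inequality for the logarithm.
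\qed
\end{proof}

\begin{lemma}[Exact product estimate]\label{lem:product}
If $\xi_1\le\eps$, then
\[
\prod_{i=1}^n\frac{a+\xi_i}{\max\{\xi_i,L\}}\ \ge\ R_n(\eps)^n .
\]
\end{lemma}

\begin{proof}
Regard $a$ as the affine function of $\xi$ given by~\eqref{eq:level}. Then
$\Phi(\xi)=\sum_i\ln(a+\xi_i)$ is concave on the nonnegative vectors with $a>0$.
Keep $\xi_n=0$ and all coordinates larger than $L$ fixed. Let each remaining
coordinate range over $[0,\min\{L,\eps\}]$, with no ordering constraint. This box
contains the given vector. On the box, the numbers $\max\{\xi_i,L\}$ do not change,
so~\eqref{eq:level} holds with the same $L$. Moreover $\sum_i\xi_i\le n-L$, so
$a>0$. A concave function on a box attains its minimum at a vertex, so we may
assume that $\xi$ is a vertex.

Let $S=\{i:\xi_i>0\}$, $k=|S|\le n-1$ and $q=k/n$. If $k=0$, then $a=L=1$ and the
product is $1\ge R_n(\eps)^n$. Assume from now on that $k\ge1$.

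If $\eps\le1$, then $L=1$ and $\xi_i=\eps$ for all $i\in S$. The product is then
exactly $\varphi(q,\eps)^n$. This case is the estimate of~\cite{Yang}.

If $\eps>1$, then $L\le\xi_i\le\eps$ for all $i\in S$. Let $t\le\eps$ be the average
of these coordinates. By~\eqref{eq:level}, $a=1-qt=(1-q)L$. The function
$x\mapsto\ln(1+a/x)$ is convex on $x>0$, so the product equals
\[
\Bigl(\frac aL\Bigr)^{n-k}\prod_{i\in S}\Bigl(1+\frac a{\xi_i}\Bigr)
\ \ge\ (1-q)^{n-k}\Bigl(1+\frac at\Bigr)^k .
\]
Now $1+a/t\ge1$, and also $1+a/t=1-q+1/t\ge1-q+1/\eps$. The right-hand side is
therefore at least $\varphi(q,\eps)^n$.
\qed
\end{proof}

We next recall the hardness of Label Cover. It follows from the PCP
theorem~\cite{ALMSS} and parallel repetition~\cite{Raz}, in the regular form
of~\cite{Feige}. For every $\sigma>0$ there are a finite alphabet $\Sigma$ and
positive integers $d_U,d_V$ for which the following problem is \textsf{NP}-hard.
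The input is a bipartite graph on $U\cup V$, with all degrees equal to $d_U$ on $U$
and to $d_V$ on $V$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $uv$. A
labeling $\lambda$ satisfies $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$. One must
distinguish inputs in which some labeling satisfies all edges from inputs in which
every labeling satisfies at most a $\sigma$ fraction of them.

\begin{lemma}[Bounded-degree covering gap; cf.~\cite{DGKR}]\label{lem:cover}
For every $\delta\in(0,1/2)$ there is a positive integer $D$ for which the
following is \textsf{NP}-hard. Given a hypergraph $(W,\mathcal E)$ with nonempty
hyperedges, in which all degrees and hyperedge sizes are at most $D$, distinguish
between these cases:
\begin{itemize}
\item[] \textsc{Yes}: some vertex cover has size at most $\delta|W|$;
\item[] \textsc{No}: every vertex cover has size at least $(1-\delta)|W|$.
\end{itemize}
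\end{lemma}

\begin{proof}
Let $b=\lceil1/\delta\rceil$ and $c=b\ln(2/\delta)$. Take a Label Cover instance
with $\sigma<\delta/(2c)$. For $u\in U$, let $W_u$ consist of the pairs $(u,x)$
with $x:\Sigma\to\{1,\dots,b\}$, and put $W=\bigcup_uW_u$. Say that $(u,x)$
\emph{admits} a label $s$ if $x(s)\ne1$. For $v\in V$, let $W^v$ be the union of the
sets $W_u$ over the neighbors $u$ of $v$. Call $X\subseteq W^v$ \emph{consistent
at $v$} if some labeling of $v$ and its neighbors satisfies all edges at $v$ and is
such that each $(u,x)\in X$ admits the label of $u$. The hyperedges are the nonempty
sets $X\subseteq W^v$, over all $v$, that are not consistent at $v$. Hyperedge sizes
and degrees are bounded in terms of $b,|\Sigma|,d_U,d_V$, and the construction takes
polynomial time.

If $\lambda$ satisfies all edges, then $\{(u,x):x(\lambda(u))=1\}$ is a vertex
cover of size $|W|/b\le\delta|W|$.

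Conversely, suppose that a set $I\subseteq W$ with $|I|\ge\delta|W|$ contains no
hyperedge. Call $u$ \emph{heavy} if $|I\cap W_u|\ge\frac\delta2|W_u|$. At least a
$\delta/2$ fraction of $U$ is heavy. Let $\Lambda_u$ be the set of labels admitted
by all members of $I\cap W_u$. For heavy $u$ we have
$(1-1/b)^{|\Lambda_u|}\ge\delta/2$, and hence $|\Lambda_u|\le c$.

If $v$ has a heavy neighbor, then $I\cap W^v$ is nonempty and is not a hyperedge, so
it is consistent at $v$. We can thus label $v$ so that, for each heavy neighbor $u$,
some label in $\Lambda_u$ satisfies $uv$. Label each heavy $u$ uniformly at random
from $\Lambda_u$, and label the remaining vertices arbitrarily. By regularity, the
expected fraction of satisfied edges is at least $\delta/(2c)>\sigma$. So no such
$I$ exists when every labeling satisfies at most a $\sigma$ fraction of the edges.
\qed
\end{proof}

The last lemma shows that a large amount of value cannot be passed along a chain in
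whole goods without substantial rounding errors.

\begin{lemma}[Rounding errors along a chain]\label{lem:chain}
Let $D\ge1$ and $J\ge2$ be integers, and put $h=J^2$, $\theta=1/J^2$ and $F=J^5$.
Define
\begin{equation}\label{eq:sizes}
s_0=1,\qquad \frac1{s_\ell}=\frac1{s_{\ell-1}}+\frac{\ell}{J^6}
\quad(1\le\ell\le h).
\end{equation}
Then $1-\theta\le s_\ell\le1$ for all $\ell$. Moreover, let $m_0,\dots,m_h$ be
integers with $F\le m_0\le D^2F$, and put
$d_\ell=s_{\ell-1}m_{\ell-1}-s_\ell m_\ell$. If $|d_\ell|\le J$ for all
$1\le\ell\le h$, then
\[
\frac{1-\theta}2\sum_{\ell=1}^hd_\ell^2\ \ge\ h\Bigl(\frac1{24}-\frac{2D^2}J\Bigr).
\]
\end{lemma}

\begin{proof}
We have $1\le1/s_\ell\le1+h^2/J^6=1+\theta$, which gives the first claim.

Write $\|x\|$ for the distance from $x$ to the nearest integer. The function
$\|x\|^2$ is $1$-periodic and $1$-Lipschitz, is at most $1/4$, and has integral
$1/12$ over a period. Put $f_\ell=s_\ell m_\ell$ and $x_\ell=\ell f_{\ell-1}/J^6$.
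By~\eqref{eq:sizes},
\[
m_\ell-m_{\ell-1}=\frac{f_{\ell-1}-d_\ell}{s_\ell}-\frac{f_{\ell-1}}{s_{\ell-1}}
=x_\ell-\frac{d_\ell}{s_\ell}.
\]
The left-hand side is an integer, so $|d_\ell|\ge(1-\theta)\|x_\ell\|$.

Let $\omega=m_0/J^6$. Then $\omega\le D^2/J$ and $h\omega\ge J$. Since
$|f_{\ell-1}-m_0|\le hJ=J^3$ and $\ell\le J^2$, we have
$|x_\ell-\ell\omega|\le1/J$. Consequently
$\|x_\ell\|^2\ge\|x\|^2-1/J-\omega$ for all
$x\in[(\ell-1)\omega,\ell\omega]$. Averaging over $x$ and $\ell$ gives
\[
\frac1h\sum_{\ell=1}^h\|x_\ell\|^2
\ \ge\ \frac1{h\omega}\int_0^{h\omega}\|x\|^2\,dx-\frac1J-\omega
\ \ge\ \frac{\lfloor h\omega\rfloor}{12\,h\omega}-\frac1J-\frac{D^2}J
\ \ge\ \frac1{12}-\frac{3D^2}J .
\]
Finally,
$\frac{1-\theta}2d_\ell^2\ge\frac{(1-\theta)^3}2\|x_\ell\|^2
\ge\frac12\|x_\ell\|^2-\frac38\theta$, and $\frac38\theta\le D^2/(2J)$. Summing
over $\ell$ proves the lemma.
\qed
\end{proof}

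\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
\emph{Parameters.}
Put $\delta=\eta/6$, and take $D$ from Lemma~\ref{lem:cover}. Fix an integer
$J\ge4D^2/\delta$, and let $h,\theta,F,s_0,\dots,s_h$ be as in
Lemma~\ref{lem:chain}. Then $2D^2/J\le\delta$ and $\theta=1/h\le\delta/4$. Put
$Q=2D^2F$ and $\eps_0=1/(3D^2F)$. Given $\eps\le\eps_0$, let
\[
K=\Bigl\lceil\frac1{(1-\theta)\eps}\Bigr\rceil\ \ge\ 3D^2J^5 .
\]
All these numbers are constants.

\medskip\noindent\emph{Construction.}
Let $(W,\mathcal E)$ be a hypergraph as in Lemma~\ref{lem:cover}, and put
$T=DF|\mathcal E|/|W|$. Since $|\mathcal E|\le D|W|$, we have $T\le D^2F$. For each
$w\in W$, create a \emph{chain} of agents $(w,1),\dots,(w,h)$. Add $|W|$
\emph{collectors}, so that $n=(h+1)|W|$. Each good $g$ has a \emph{size} $p(g)$ and
a set of \emph{eligible} agents.
\begin{itemize}[leftmargin=*]
\item Each hyperedge $X$ has $DF$ \emph{edge goods} of size $s_0=1$. The eligible
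agents are the $(w,1)$ with $w\in X$.
\item Each agent $(w,\ell)$ has $Q$ \emph{link goods} of size $s_\ell$. If $\ell<h$,
the eligible agents are $(w,\ell)$ and $(w,\ell+1)$. If $\ell=h$, they are $(w,h)$
and all collectors.
\item Each agent has \emph{private goods}, for which she alone is eligible. Their
total size $P$ is $K-Qs_\ell$ for agent $(w,\ell)$ and $K-T$ for a collector. This
total is split into $\lceil P\rceil$ goods of equal size.
\end{itemize}
Set $v_i(g)=p(g)$ if $i$ is eligible for $g$, and $v_i(g)=(1-\theta)p(g)$ otherwise.

Since $P\ge K-Q\ge h$, all sizes lie in $[1-\theta,1]$. All values therefore lie in
$[1-2\theta,1]\subseteq[1-\eta,1]$. They have a common denominator of order $|W|$,
and the construction takes polynomial time. The total size is
\[
p(M)=DF|\mathcal E|+h|W|K+|W|(K-T)=nK .
\]
Hence $v_i(M)/n\ge(1-\theta)K\ge1/\eps$, and the instance is $\eps$-small.

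\medskip\noindent\emph{The loss of an allocation.}
Let $A$ be an allocation with positive NSW, and put $d_i=v_i(A_i)-K$. Call a good
\emph{misplaced} if its holder is not eligible for it, and let $Z$ be the set of
misplaced goods. Then $\sum_id_i=-\theta p(Z)$. With $\psi(d)=Kd-K^2\ln(1+d/K)$, we
obtain
\begin{equation}\label{eq:loss}
\Loss(A):=nK^2\ln\frac K{\NSW(A)}=\theta K\,p(Z)+\sum_{i\in N}\psi(d_i).
\end{equation}
We have $\psi(0)=0$ and $\psi'(d)=d/(1+d/K)$. Thus $\psi\ge0$, and $\psi$ increases
with $|d|$ on each side of $0$. Since $J/K\le\theta\le1/2$, integration gives
\begin{equation}\label{eq:psi}
\frac{1-\theta}2\,d^2\le\psi(d)\le d^2\qquad\text{for }|d|\le J .
\end{equation}

\medskip\noindent\emph{Completeness.}
Let $C$ be a vertex cover with $|C|\le\delta|W|$. Give every agent her private
goods. For each hyperedge $X$, give all of its edge goods to one agent $(w,1)$ with
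$w\in X\cap C$.

Consider a chain $w$ whose first agent receives $m_0\le D^2F$ edge goods. Agent
$(w,\ell)$ passes on $m_\ell=\lfloor m_0/s_\ell\rfloor\le Q$ of her link goods and
keeps the rest. The goods passed on go to $(w,\ell+1)$ if $\ell<h$, and to the
collectors if $\ell=h$. Her deviation is
$d_{(w,\ell)}=s_{\ell-1}m_{\ell-1}-s_\ell m_\ell$. Both terms lie in
$(m_0-1,m_0]$, so $|d_{(w,\ell)}|\le1$. If $w\notin C$, the deviation is $0$.

The goods passed to the collectors have total size between $|W|(T-1)$ and $|W|T$.
Assign them one at a time, each to a collector who has received the least so far.
The amounts received then differ by at most $1$, so every collector has
$|d_i|\le2$. No good is misplaced. By \eqref{eq:loss} and~\eqref{eq:psi},
\begin{equation}\label{eq:yes}
\Loss(A)\le h|C|+4|W|\le2\delta h|W| .
\end{equation}

\medskip\noindent\emph{Soundness.}
Suppose that every vertex cover has size at least $(1-\delta)|W|$, and let $A$ be
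any allocation with positive NSW. Call a chain \emph{spoiled} if one of its agents
holds a misplaced good or is eligible for one. A misplaced good spoils at most
$D+1$ chains, and it contributes at least $\theta K/2\ge(D+1)h$ to
$\theta Kp(Z)$. Hence $\theta Kp(Z)$ is at least $h$ times the number of spoiled
chains.

Now consider an unspoiled chain $w$. Let $m_0\le D^2F$ be the number of edge goods
held by $(w,1)$. For $\ell\ge1$, let $m_\ell$ be the number of link goods of
$(w,\ell)$ that she does not hold. Agent $(w,\ell)$ holds exactly her private goods,
$Q-m_\ell$ of her own link goods, and $m_{\ell-1}$ further goods of size
$s_{\ell-1}$. She is eligible for all of them. Therefore
\[
d_{(w,\ell)}=s_{\ell-1}m_{\ell-1}-s_\ell m_\ell .
\]
Call an unspoiled chain \emph{loaded} if $m_0\ge F$. Every loaded chain satisfies
\[
\sum_{\ell=1}^h\psi\bigl(d_{(w,\ell)}\bigr)\ \ge\ h\bigl(\tfrac1{24}-\delta\bigr).
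\]
Indeed, if some $|d_{(w,\ell)}|$ exceeds $J$, that term alone is at least
$(1-\theta)J^2/2\ge h/24$. Otherwise the bound follows from~\eqref{eq:psi} and
Lemma~\ref{lem:chain}.

The vertices whose chains are spoiled or loaded form a vertex cover. To see this,
take a hyperedge $X$ none of whose chains is spoiled. Its $DF$ edge goods are all
held by the at most $D$ agents $(w,1)$ with $w\in X$. One of them holds at least
$F$, so her chain is loaded. By~\eqref{eq:loss},
\begin{equation}\label{eq:no}
\Loss(A)\ge(1-\delta)|W|\,h\bigl(\tfrac1{24}-\delta\bigr)
\ge\bigl(\tfrac1{24}-2\delta\bigr)h|W| .
\end{equation}

\medskip\noindent\emph{Concluding.}
Put $\kappa=h|W|/(nK^2)=h/((h+1)K^2)$. By~\eqref{eq:yes},
$\OPT\ge Ke^{-2\delta\kappa}$ in the \textsc{Yes} case. By~\eqref{eq:no},
$\OPT\le Ke^{-(1/24-2\delta)\kappa}$ in the \textsc{No} case. Both thresholds are
constants.

From $K-1\le1/((1-\theta)\eps)$ and $K\ge h$ we get $1/K\ge(1-\theta)^2\eps$. Hence
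$\kappa\ge(1-\theta)^5\eps^2$. The \textsc{No} threshold divided by the
\textsc{Yes} threshold is thus
\[
e^{-(1/24-4\delta)\kappa}\ \le\ e^{-(1/24-5\delta)\eps^2}
\ <\ 1-\bigl(\tfrac1{24}-6\delta\bigr)\eps^2
\ =\ 1-\bigl(\tfrac1{24}-\eta\bigr)\eps^2 .
\]
The strict inequality uses $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\eps^2\le\delta$.
An algorithm with the ratio in the theorem would therefore distinguish the two cases
of Lemma~\ref{lem:cover}.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $p$ and $(\alpha_i)$ witness that $A$ is $\gamma$-price-EF1. Dividing each
$v_i$ by $\alpha_i$ changes neither the small-item condition nor the ratio
$\NSW(A)/\OPT$, so assume $\alpha_i=1$. Then $v_i\le p$, and
$x_i:=v_i(A_i)=p(A_i)$. Every good $g$ lies in some $A_i$, and so
\begin{equation}\label{eq:smallprice}
p(g)=v_i(g)\le\eps\,v_i(M)/n\le\eps\,p(M)/n .
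\end{equation}

We claim that $\min_ix_i>0$. Otherwise one bundle has no good of positive price,
and by (P2) every other bundle has at most one. There are then fewer than $n$ goods
of positive price. Since $v_i\le p$, this contradicts $\OPT>0$.

Define
\[
a=(1+\gamma)\min_ix_i,\qquad y_i=\max\{x_i,a\},\qquad\xi_i=y_i-a .
\]
Then $x_i\le y_i\le(1+\gamma)x_i$ and $\min_i\xi_i=0$. Scale all prices and values
by a common factor so that $\sum_iy_i=n$. Now $a=1-\frac1n\sum_i\xi_i$ as
in~\eqref{eq:level}, and $p(M)\le n$. Let $L$ be the level in~\eqref{eq:level}.

If $\xi_i>0$, apply (P2) to $A_i$ and a bundle of minimum price. This gives a good
$g_i\in A_i$ with $p(g_i)\ge x_i-a=\xi_i$. These goods are distinct.
By~\eqref{eq:smallprice}, $\xi_i\le\eps$ for all $i$.

Let $A^*$ be an optimal allocation, and put $z_i=p(A_i^*)+y_i-x_i$. Then
$z_i\ge v_i(A_i^*)>0$ and $\sum_iz_i=n$. Any $j$ of the goods $g_i$ lie in at most
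$j$ bundles of $A^*$. Hence, for every $j$, the sum of the $j$ largest $z_i$ is at
least the sum of the $j$ largest $\xi_i$. After sorting both vectors,
Lemmas~\ref{lem:water} and~\ref{lem:product} give
\[
\OPT^n\le\prod_iz_i\le\prod_i\max\{\xi_i,L\}
\le R_n(\eps)^{-n}\prod_iy_i
\le\Bigl(\frac{(1+\gamma)\NSW(A)}{R_n(\eps)}\Bigr)^n .
\]
Taking $n$-th roots completes the proof.
\qed
\end{proof}

\end{document}
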